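# Dimension Reduction under an Arbitrary Missingness Pattern: An Exact Criterion for Gaussian Process Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dimension reduction methods need only the Gram matrix of the samples. We determine which patterns of missing entries allow this matrix to be estimated. The setting is the Gaussian process latent variable model with an unknown kernel, bounded variances and bounded intrinsic dimension. The pattern is arbitrary but independent of the data values. As the number $N$ of samples grows, the minimax mean squared error given the pattern tends to zero if and only if disjoint groups that each hold a fixed fraction of the samples always share a diverging number of features. The estimator that reaches this boundary is not computationally efficient. Under a stronger condition, one semidefinite program is consistent: it suffices that any two disjoint groups of $N/\mathrm{polylog}(N)$ samples contain a pair observed together on $\mathrm{polylog}(N)$ features. We exhibit patterns on which this program succeeds while every entrywise reweighting of the Gram matrix fails in operator norm.

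## 1 Introduction

Dimension reduction (DR) represents high-dimensional samples by a few coordinates. Principal component analysis (PCA), multidimensional scaling and the Gaussian process latent variable model (GPLVM) [Lawrence, 2005] all work from the inner products between samples. When entries are missing, it is therefore enough to estimate the Gram matrix. Ling et al. [2021] did so under the GPLVM, with entry $(i,s)$ observed with probability $p_{is}$. Their bias-corrected Gram matrix is entrywise consistent if $\sum_s p_{is}p_{js}$ has the order of the number $D$ of features for every pair of samples. In data assembled from different assays, or in rating data, many pairs have no feature in common.

In this work, we ask for the exact condition on the pattern under which the Gram matrix can be recovered in mean square. Earlier answers cover particular kinds of pattern:

- Covariance estimation and PCA have been analysed under random missingness, or through the numbers of features common to pairs of rows [Lounici, 2014, Cai and Zhang, 2016, Zhu et al., 2022, Abdalla, 2023].
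- Block patterns were treated by Bishop and Yu [2014] and Liu et al. [2026].
- Completion from a sparse deterministic pattern is known to succeed under spectral conditions on the pattern [Heiman et al., 2014, Bhojanapalli and Jain, 2014, Foucart et al., 2021].
- Rigidity theory addresses uniqueness for generic noiseless matrices [Singer and Cucuringu, 2010].

The closest result is due to Chatterjee [2020], who characterised by graph limits the patterns that permit stable low-rank completion. His condition requires a non-vanishing fraction of revealed entries, and the revealed entries carry no sampling noise. We are not aware of an exact criterion that covers sparse patterns, sampling noise and non-linear kernels.

This paper makes the following contributions, all for Gaussian data of bounded intrinsic dimension and patterns independent of the values. First, we prove that the only obstruction to consistency is a pair of large groups of samples sharing boundedly many features (sec.2.2). The criterion has no logarithmic factor and assumes no regularity of the pattern. Secondly, we deduce the exact requirement on the input dimension when $p_{is}$ has product form (sec.2.3). In addition, we give a polynomial-time estimator with an explicit error bound, which needs no spectral gap and uses the pairs that are observed together polylogarithmically often (sec.3). Finally, we show that entrywise bias correction cannot replace this estimator, and that the assumption of low dimension cannot be dropped (sec.4). All proofs are in the supplementary material.

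## 2 Proposed criterion

We first state the model and the loss. We then give the criterion for an arbitrary pattern, and specialise it to random patterns.

### 2.1 For complete data

The complete data matrix $\tilde Y$ has $N\ge2$ rows (samples) and $D$ columns (features). Under the GPLVM, its columns are independent $\mathcal N(\mathbf 0,K)$ vectors with

$$K=F+\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2),\qquad F_{ij}=k(\mathbf x_i,\mathbf x_j).$$

The latent points $\mathbf x_i$, the kernel $k$ and the noise levels $\sigma_i\in[0,1]$ are unknown. Writing $F_{ij}=\langle\phi_i,\phi_j\rangle$, we have

$$\tilde y_{is}=\langle\phi_i,z_s\rangle+\sigma_i\xi_{is},\tag{1}$$

where the vectors $z_s$ and the scalars $\xi_{is}$ are independent and standard Gaussian.

Fix $Q\ge3$ and $r\ge0$. The class $\mathcal F(Q,r)$ consists of the matrices $F$ with the following two properties.

- $\|\phi_i\|\le1$ for all $i$.
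- For every $\delta\in(0,1]$, the rows can be partitioned into at most $Q\delta^{-r}$ *cells* such that $\|\phi_i-\phi_j\|\le\delta$ within each cell.

For example, let the latent points lie in a bounded subset of $\mathbb R^d$, with $k(\mathbf x,\mathbf x)\le1$ and

$$k(\mathbf x,\mathbf x)+k(\mathbf x',\mathbf x')-2k(\mathbf x,\mathbf x')\le L^2\|\mathbf x-\mathbf x'\|^{2\alpha}.$$

Then $F\in\mathcal F(Q,d/\alpha)$ for some $Q$ that does not depend on $N$. This covers linear, squared exponential and Matérn kernels.

We measure error by

$$\ell(\hat F,F)=\frac1{N^2}\sum_{i,j}(\hat F_{ij}-F_{ij})^2+\frac1N\sum_i(\hat F_{ii}-F_{ii})^2 .$$

This loss bounds $\|\hat F-F\|_{\rm op}^2/N^2$, which governs Gram-based DR. The squared distances $F_{ii}+F_{jj}-2F_{ij}$, used by distance-based DR, are estimated with mean squared error at most $12\ell$.

### 2.2 For data with heterogeneous missingness

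We observe a pattern $\Omega\in\{0,1\}^{N\times D}$ and the matrix $Y=\tilde Y\circ\Omega$. The pattern is independent of $(z_s)$ and $(\xi_{is})$, and we condition on it. It may depend on the latent points in any way. Its minimax risk is

$$R(\Omega)=\inf_{\hat F}\ \sup_{F\in\mathcal F(Q,r),\ \sigma\in[0,1]^N}\mathbb E\,\ell(\hat F,F).$$

Let $O_s=\{i:\Omega_{is}=1\}$. Two disjoint sets of rows $A$ and $B$ *share* feature $s$ if $O_s$ contains at least one row of each. Let $n(A,B)$ be the number of features they share. With $1/0=\infty$, define the *hole size*

$$h(\Omega)=\max_{A\cap B=\emptyset}\ \min\left\{\frac{|A|}N,\ \frac{|B|}N,\ \frac1{n(A,B)}\right\}.$$

The name follows the bipartite holes of McDiarmid and Yolov [2017]. A large hole prevents estimation.

**Proposition 1.** *For every pattern and all disjoint $A$ and $B$,*

$$R(\Omega)\ge\frac{|A||B|}{4N^2}\,e^{-2n(A,B)/3}.$$

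*In particular, $R(\Omega)\ge\frac14h^2e^{-1/h}$ with $h=h(\Omega)$. These bounds hold even when $F$ has rank two and the noise levels are known.*

Our main result is that nothing else does.

**Proposition 2.** *There is a function $\omega$, depending only on $(Q,r)$, such that $\omega(x)\to0$ as $x\to0$ and*

$$R(\Omega)\le\omega\big(h(\Omega)+1/N\big)$$

*for all $N$, all $D$ and all patterns $\Omega$.*

**Corollary 1.** *Fix $(Q,r)$ and take any sequence of patterns with $N\to\infty$. Then $R(\Omega)\to0$ if and only if, for every $\varepsilon\in(0,1/2)$,*

$$\min\{n(A,B):\ A\cap B=\emptyset,\ |A|,|B|\ge\varepsilon N\}\to\infty.\tag{2}$$

The divergence in (2) may be arbitrarily slow. Almost every pair of samples may have no common feature, and the remaining pairs may have only one.

A union bound does not prove Proposition 2. There are exponentially many pairs $(A,B)$, a pair may share very few features, and the entries within a feature are dependent. The proof has three steps.

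1. Condition (2) forces almost all rows into boundedly many groups, within which no two large sets can be separated by deleting $O(N)$ entries.
2. Within such a group, a peeling procedure weights the features so that the weighted averages concentrate simultaneously for all $(A,B)$, with no logarithmic loss. This recovers the geometry of each group.
3. The groups are aligned through matchings built from held-out features.

The resulting estimator uses $(Q,r)$ and exhaustive search. The proof gives no explicit form for $\omega$.

### 2.3 Impact of the input dimension $D$

Ling et al. [2021] apply their estimator with probabilities $p_{is}=c_ig_s$. For $c_i,g_s\in[0,1]$, let $c_{(\varepsilon)}$ be the $\lceil\varepsilon N\rceil$-th smallest of the $c_i$, and put

$$D_\varepsilon=\sum_{s=1}^D\min\{c_{(\varepsilon)}g_s,\ Nc_{(\varepsilon)}^2g_s^2\}.$$

**Corollary 2.** *Fix $(Q,r)$, let $N\to\infty$, and let the $\Omega_{is}$ be independent Bernoulli$(p_{is})$ variables with $p_{is}=c_ig_s$. Then $R(\Omega)\to0$ in probability if and only if $D_\varepsilon\to\infty$ for every $\varepsilon\in(0,1)$. The condition remains sufficient for arbitrary unknown probabilities $p_{is}\ge c_ig_s$.*

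For homogeneous missingness, the condition reads $pD\to\infty$ and $p^2ND\to\infty$. The expected overlap $p^2D$ of two samples may therefore tend to zero.

## 3 Application: a polynomial-time estimator

Let $n_{ij}$ be the number of features observed in both rows $i$ and $j$, and let $G=YY^T$. For $n_{ij}>0$ put $\tilde G_{ij}=G_{ij}/n_{ij}$. This is the correction of Ling et al. [2021], applied conditionally on $\Omega$.

Choose $m\ge\log N$. Let $H_m$ be the graph joining the rows $i\ne j$ with $n_{ij}\ge m$. Put $\tau=C_0\sqrt{\log N/m}$ for a large absolute constant $C_0$, and let $\hat F$ solve

$$\min\ \mathrm{tr}X\quad\text{subject to}\quad X\succeq0,\quad X_{ii}\le1,\quad|X_{ij}-\tilde G_{ij}|\le\tau\ \text{ for }\{i,j\}\in H_m.\tag{3}$$

This is minimum trace factor analysis [Shapiro, 1982] restricted to the reliable pairs. It does not use $Q$, $r$ or the noise levels.

Let $b$ be the smallest positive integer such that any two disjoint sets of $b$ rows are joined by an edge of $H_m$. The program does not need $b$ either.

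**Proposition 3.** *For every pattern, every $m\ge\log N$ and every $F\in\mathcal F(Q,r)$, with probability at least $1-1/N$, program (3) is feasible and all its solutions satisfy*

$$\ell(\hat F,F)\le C\left\{Q\Big(\frac bN\Big)^{2/(r+2)}+\sqrt{\frac{\log N}m}\right\}\log N,$$

*where $C$ is an absolute constant.*

For fixed $(Q,r)$, the estimator is thus consistent once

$$b=o\big(N/(\log N)^{1+r/2}\big)\qquad\text{and}\qquad m/\log^3N\to\infty.$$

Low-rank completion from worst-case patterns is believed to be intractable [Hardt et al., 2014]. For Gram matrices with repeated co-observations, Proposition 3 nevertheless gives an error that is polynomially related to the best possible one.

**Corollary 3.** *Suppose that every $n_{ij}$ with $i\ne j$ is either zero or at least $m\ge\log N$. For every $F\in\mathcal F(Q,r)$, with probability at least $1-1/N$,*

$$\ell(\hat F,F)\le CQ\left\{R(\Omega)^{1/(r+2)}+N^{-2/(r+2)}+\sqrt{\frac{\log N}m}\right\}\log N.$$

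## 4 Examples and analysis

### 4.1 One bridging entry per sample aligns two batches

Let two batches of $N/2$ samples be measured on disjoint panels of $D_1$ and $D_2$ features, where $N,D_1,D_2\to\infty$. By Proposition 1, consistent estimation is impossible.

Now measure each sample of the first batch on one feature of the second panel, spreading these measurements evenly. Two sets of $\varepsilon N$ rows that meet the same batch share a whole panel. Otherwise, they share at least $\varepsilon N/\lceil N/(2D_2)\rceil$ features. Hence (2) holds, and one noisy entry per sample makes the whole Gram matrix estimable.

### 4.2 Reweighting does not reach the criterion

**Proposition 4.** *There are a constant $c>0$ and a sequence of patterns with $N\to\infty$ for which the following hold.*

1. *With $m=N$, we have $b\le N^{1-c}+1$. Hence (3) has polynomially small error on every fixed class $\mathcal F(Q,r)$.*
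2. *Every matrix that vanishes on the pairs $i\ne j$ with $n_{ij}=0$ is at operator-norm distance at least $N/12$ from $F=\mathbf 1\mathbf 1^T\in\mathcal F(Q,r)$.*
3. *If the partition condition is removed from the definition of $\mathcal F(Q,r)$, the minimax risk is at least $1/256$.*

Part 2 applies to every entrywise reweighting of $G$, including signed and data-dependent ones. It also shows that no weighting of the co-observation graph approximates the complete graph spectrally, as the spectral approach to deterministic completion would require. Part 3 shows that the criterion relies on low intrinsic dimension.

## 5 Conclusion

For a GPLVM of bounded intrinsic dimension, with missingness independent of the values, condition (2) decides whether the Gram matrix can be estimated consistently. When reliable pairs join all groups of size $N/\mathrm{polylog}(N)$, a semidefinite program suffices.

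We have not obtained an explicit rate in Proposition 2, and we do not know whether polynomial time is possible under (2) alone. Missingness that depends on the values is outside our model and has obstructions of its own [Verchand et al., 2026, Caramanis et al., 2026].

## 6 Supplementary Material

### 6.1 Proof for Proposition 1

Let $e_1,e_2$ be orthonormal. Define $F^\pm$ by taking $\phi_i=e_1$ on $A$, $\phi_i=\pm\frac12e_1+\frac{\sqrt3}2e_2$ on $B$, and $\phi_i=0$ elsewhere. Use the same noise levels in both models.

A feature that is not shared has the same observed law in both models. A shared feature is a fixed randomised function of a standard bivariate Gaussian with correlation $\pm1/2$. The Kullback–Leibler divergence between these two Gaussians is $2/3$. Hence the laws $P^\pm$ of the data have divergence at most $2n(A,B)/3$.

Every matrix $\hat F$ satisfies $\ell(\hat F,F^+)+\ell(\hat F,F^-)\ge|A||B|/N^2$. The larger of the two risks is therefore at least

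$$\frac{|A||B|}{2N^2}\int\min(dP^+,dP^-).$$

The inequality $\int\min(dP^+,dP^-)\ge\frac12e^{-\mathrm{KL}}$ [Tsybakov, 2009, Lemma 2.6] finishes the proof. ∎

### 6.2 Proof for Proposition 2

Define $\omega(x)=\sup\{R(\Omega):h(\Omega)+1/N\le x\}$. If $\omega(x)$ does not tend to zero, there is a sequence of patterns with $N\to\infty$, $h\to0$ and $R$ bounded away from zero. We derive a contradiction. In this proof, $C,C_1,C_2$ depend only on $(Q,r)$.

#### Step 1: the structure of a pattern without holes

**Lemma 1.** *For all $\alpha,t>0$ there is $h_0>0$ with the following property, for any pattern. Let $A,B$ be disjoint sets of at least $\alpha N$ rows. If the features they share have at most $tN$ observed entries in $A\cup B$, then $h(\Omega)\ge h_0$.*

*Proof.* Put $u=\lceil2t/\alpha\rceil$. Discard the rows of $A\cup B$ that lie in more than $u$ shared features. At most $\alpha N/2$ rows are lost.

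Call a shared feature *heavy* if it contains more than $\eta N$ rows of $A\cup B$, and *light* otherwise. At most $t/\eta$ features are heavy. Colour the light features red or blue, independently and uniformly. Let $A'$ contain the remaining rows of $A$ whose light features are all red. Let $B'$ contain those of $B$ whose light features are all blue.

Each of $|A'|$ and $|B'|$ has mean at least $2^{-u-1}\alpha N$. Each has variance at most $u\eta N^2$, because a row has a light feature in common with at most $u\eta N$ rows of $A\cup B$. For $\eta$ small in terms of $(\alpha,u)$, Chebyshev's inequality gives a colouring with $|A'|,|B'|\ge2^{-u-2}\alpha N$. These two sets share only heavy features. ∎

For disjoint $A,B$, define

$$\mathrm{cut}(A,B)=\sum_s\min\{|O_s\cap A|,\ |O_s\cap B|\}.$$

This is the least number of entries whose deletion leaves $A$ and $B$ with no shared feature. It is monotone in both sets.

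Index the sequence of patterns by $\nu\in\mathbb N$, and fix a non-principal ultrafilter on $\mathbb N$. Limits are taken along it, and "almost all $\nu$" means a set of indices belonging to it. In the rest of this step, a set of rows means a sequence of sets, one for each $\nu$. We use the following terms.

- The *mass* of $A$ is $\lim|A|/N$. A set is *large* if its mass is positive.
- Two disjoint large sets are *weakly tied* if $\lim\mathrm{cut}(A,B)/N<\infty$.
- A large set is *solid* if it contains no weakly tied pair.

If $S$ is solid and $\beta,k>0$ are fixed, then for almost all $\nu$,

$$\mathrm{cut}(A,B)\ge kN\quad\text{for all disjoint }A,B\subseteq S\text{ with }|A|,|B|\ge\beta N.\tag{4}$$

Otherwise, choosing a violating pair at each offending index would give a weakly tied pair.

**Lemma 2.** *For every $\delta>0$, finitely many disjoint solid sets cover all but $\delta N$ rows, for almost all $\nu$.*

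*Proof.* We first show that every large set contains a solid set. Suppose that a large set $S$ contains none. Then every large subset of $S$ contains a weakly tied pair. By repeating this inside the second member of the pair, we find in every large subset of $S$ any prescribed number of pairwise weakly tied sets.

Take weakly tied $A,B\subseteq S$. For each feature, call the set among $A,B$ that holds more of its entries its *major side*, breaking ties arbitrarily. Call its entries in the other set *minor*. There are $\mathrm{cut}(A,B)=O(N)$ minor entries. Keep these labels fixed, and shrink $A$ and $B$ to large sets in which every row has at most $t$ minor entries, for a constant integer $t\ge1$.

Choose pairwise weakly tied sets $A_1,\dots,A_{4t}\subseteq A$, and pairwise weakly tied sets $B_1,\dots,B_{4t}\subseteq B$. Give each feature a *home*. If its major side is $A$, its home is an $A_u$ maximising $|O_s\cap A_u|$. If its major side is $B$, its home is a $B_v$ maximising $|O_s\cap B_v|$.

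Within these $8t$ sets, consider the entries that lie outside the home of their feature. Their number is at most the number of minor entries plus

$$\sum_{u<u'}\mathrm{cut}(A_u,A_{u'})+\sum_{v<v'}\mathrm{cut}(B_v,B_{v'}).$$

It is therefore $O(N)$.

A row of $A$ lies in at most $t$ features whose home is one of the $B_v$, because such entries are minor. The same holds with $A$ and $B$ exchanged. Consider the fraction of $A_u$ lying in a feature with home $B_v$, plus the fraction of $B_v$ lying in a feature with home $A_u$. Its average over $(u,v)$ is at most $1/4+1/4$. Choose $(u,v)$ for which it is at most $1/2$, and remove these rows.

The two remaining sets are large. A feature that they share has neither $A_u$ nor $B_v$ as its home. The shared features thus have only $O(N)$ entries in the two sets. Lemma 1 now contradicts $h\to0$. So every large set contains a solid set.

Next, choose $S_1,S_2,\dots$ successively. Let $E_a$ be the complement of $S_1\cup\dots\cup S_{a-1}$. Stop if its mass is less than $\delta$. Otherwise, let $S_a\subseteq E_a$ be solid, with at least half the supremum of the masses of the solid subsets of $E_a$.

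Suppose that this never stops. At index $\nu$, take the set $E_a$ with the largest $a\le\nu$ for which $|E_a|\ge\delta N/2$. This defines a large set that, for each fixed $a$, lies in $E_a$ for almost all $\nu$. It contains a solid set, of some mass $\mu_0>0$. Every $S_a$ then has mass at least $\mu_0/2$, which is impossible for infinitely many disjoint sets. ∎

#### Step 2: peeling weights

The following procedure adapts the container idea of Kleitman and Winston [1982]. Fix $\beta\in(0,1)$ and disjoint sets $A,B$. Start with $U=V=\{1,\dots,N\}$. At step $t=1,\dots,D$, select the unused feature $s=s_t$ that maximises

$$\min\{|O_s\cap U|,\ |O_s\cap V|\},$$

breaking ties by index. Call the maximum $L_t$. Then make the first applicable move below.

1. If $|O_s\cap U\cap A|<\beta|O_s\cap U|$, replace $U$ by $U\setminus O_s$ and set $w_s=0$.
2. If $|O_s\cap V\cap B|<\beta|O_s\cap V|$, replace $V$ by $V\setminus O_s$ and set $w_s=0$.
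3. Otherwise, *keep* the feature and set $w_s=L_t$.

Moves 1 and 2 are called *removals*. Put $W=W(A,B)=\sum_sw_s$. The procedure has four properties.

- **(P1)** The $L_t$ are non-increasing and $L_1\le N$. The sum of $L_t$ over removals is at most $2N$, since each removal deletes at least $L_t$ rows from $U$ or from $V$.
- **(P2)** The feature $s_t$ is determined by $\Omega$ and the types of the earlier moves. It has no other dependence on $(A,B)$.
- **(P3)** For every $s$, both $|O_s\cap A|$ and $|O_s\cap B|$ are at least $\beta w_s$.
- **(P4)** For the final $U$ and $V$, we have $|A\setminus U|,|B\setminus V|\le\beta N$ and $W\ge\mathrm{cut}(A\cap U,B\cap V)$.

For (P4), the sets deleted from $U$ are disjoint, and less than a fraction $\beta$ of each lies in $A$. The same holds for $V$ and $B$. A feature used in a removal misses the final $U$ or the final $V$. A kept feature contributes at most $L_t$ to the cut.

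**Lemma 3.** *Let $X_1,\dots,X_D$ be independent and centred, with sub-exponential norms at most $c_0$. For every $\epsilon\in(0,1)$ there is $C'=C'(\epsilon,c_0)$ such that, with probability at least $1-\epsilon$,*

$$\Big|\sum_sw_sX_s\Big|\le\epsilon W+C'N\qquad\text{for all disjoint }A,B.$$

*Proof.* There are $\theta>0$ and $\gamma\in(0,1/3)$, depending only on $(\epsilon,c_0)$, such that $\mathbb Ee^{\theta(\pm X_s-\epsilon)}\le1-3\gamma$ for all $s$.

By (P2), a word $x\in\{1,2,3\}^t$ of move types determines distinct features $s_1,\dots,s_t$. Let $e(x)$ be its number of removals. Let $\Sigma(x)$ be the sum of $X_s-\epsilon$ over its kept features. By independence,

$$\mathbb E\sum_{t=1}^D\ \sum_{x\in\{1,2,3\}^t}\gamma^{e(x)}e^{\theta\Sigma(x)}\le\sum_{t\ge1}(2\gamma+1-3\gamma)^t\le\frac1\gamma.$$

By Markov's inequality, with probability at least $1-\epsilon/2$ every term is at most $2/(\gamma\epsilon)$. On this event, $\Sigma(x)\le C''(1+e(x))$ for all words, where $C''$ depends only on $(\epsilon,c_0)$.

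Given $(A,B)$, let $x_t$ be the word of its first $t$ moves, and put $L_{D+1}=0$. Summation by parts and (P1) give

$$\sum_sw_s(X_s-\epsilon)=\sum_t(L_t-L_{t+1})\,\Sigma(x_t)\le C''\Big(L_1+\sum_{\text{removals }t}L_t\Big)\le3C''N.$$

The same argument applies to $-X_s$. ∎

Draw independent fair bits $\zeta_s$. The features with $\zeta_s=1$ are *training* features, and the others are *held out*. Let $\bar y_{As}$ be the mean of $y_{is}$ over $O_s\cap A$. For $W>0$ define

$$T(A,B)=\frac2W\sum_{s:\,w_s>0}\zeta_sw_s\,\bar y_{As}\,\bar y_{Bs}.$$

Fix $\delta\in(0,1/30]$ and put $q=Q\delta^{-r}$. For the true $F$, fix a partition $\mathcal P$ into at most $q$ cells of diameter at most $\delta$.

**Lemma 4.** *There is $k=k(Q,r,\delta,\beta)$ such that the following event $\mathcal E$ has probability at least $1-\delta$, once $N$ is large in terms of $\delta$. For all rows $i,j$, and all disjoint subsets $A$ and $B$ of their respective cells with $W(A,B)\ge kN$,*

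$$|T(A,B)-F_{ij}|\le C_1\sqrt\delta.$$

*Proof.* Put $f_{is}=\langle\phi_i,z_s\rangle$ and $Z_s=\max_i|f_{is}|$. Let $Z'_s$ be the maximum of $|f_{is}-f_{js}|$ over pairs in a common cell. Dudley's entropy bound [van der Vaart and Wellner, 1996, Corollary 2.2.8] gives

$$\mathbb EZ'_s\le C\int_0^\delta\sqrt{\log(Qu^{-r})}\,du\le C\sqrt\delta,\qquad\mathbb EZ_s\le C.$$

By Gaussian concentration, the sub-Gaussian norms of $Z_s'$ and $Z_s$ satisfy bounds of the same form.

Choose a representative of each cell. Apply Lemma 3, with $\epsilon=\delta/(2q^2+4)$, to the centred versions of $Z_s^2$, of $Z_sZ_s'$, and of $2\zeta_sf_{is}f_{js}$ for all representatives $i,j$. Take $k\ge C'/\delta$. With probability at least $1-\delta/2$, each of their $w$-weighted averages is within $2\delta$ of its expectation whenever $W\ge kN$.

Write $\bar y_{As}=\bar f_{As}+\bar e_{As}$ for the signal and noise parts in (1). If $i,j$ represent the cells containing $A,B$, then $|\bar f_{As}\bar f_{Bs}-f_{is}f_{js}|\le2Z_sZ_s'$. On the event above, it follows that

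$$\Big|\frac2W\sum_s\zeta_sw_s\bar f_{As}\bar f_{Bs}-F_{ij}\Big|\le C\sqrt\delta,\qquad\sum_sw_sZ_s^2\le CW.$$

For the noise terms, condition on $(z_s,\zeta_s)_s$ and fix $(A,B)$. The variables $\bar e_{As},\bar e_{Bs}$ are independent centred Gaussians. By (P3), their variances are at most $1/(\beta w_s)$. Hence

$$\sum_s\zeta_sw_s(\bar f_{As}\bar e_{Bs}+\bar e_{As}\bar f_{Bs})$$

is Gaussian with variance at most $CW/\beta$. The sum $\sum_s\zeta_sw_s\bar e_{As}\bar e_{Bs}$ has at most $W$ non-zero terms, since the weights are integers. These terms are independent and centred, with sub-exponential norms at most $C/\beta$.

By Bernstein's inequality, both sums are at most $C\beta^{-1}(\sqrt{NW}+N)$ in absolute value, except with probability $4e^{-2N}$. A union bound over at most $3^N$ pairs costs at most $\delta/2$ for large $N$. After division by $W\ge kN$, the noise terms are at most $\delta$ for large $k$.

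Finally, replacing $i,j$ by other members of their cells changes $F_{ij}$ by at most $2\delta$. ∎

The event $\mathcal E$ is determined by the bits and the training data.

#### Step 3: estimation within the solid sets

Take solid sets $S_1,\dots,S_M$ from Lemma 2. They depend only on the patterns. Put

$$\mu=\frac{\delta}{Mq},\qquad\eta=\delta\mu^2,\qquad\beta=\frac{\delta\mu}{5Mq^2},$$

and take $k$ from Lemma 4. For almost all $\nu$, the following hold together:

- the solid sets cover all but $\delta N$ rows;
- each of them satisfies (4);
- $h(\Omega)<\min(\mu/2,\eta)$;
- $N$ exceeds any prescribed function of these constants.

Fix such an index.

A *candidate* consists of a partition $\mathcal P'$ into at most $q$ cells and a symmetric matrix $F'$. The matrix is constant on products of cells, with entries in $\delta\mathbb Z\cap[-1,1]$. A candidate is *accepted* if

$$|T(A,B)-F'_{ij}|\le(C_1+1)\sqrt\delta$$

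for all $i,j$ and all disjoint subsets $A,B$ of their $\mathcal P'$-cells with $W(A,B)\ge kN$. Select the first accepted candidate in a fixed list, or the first candidate if none is accepted. On $\mathcal E$, an accepted candidate exists: use $\mathcal P$ and round the values of $F$ at the representatives.

A *joint cell* is the intersection of a solid set $S_a$, a cell of $\mathcal P$ and a cell of the selected $\mathcal P'$. Let $\mathcal B$ be the union of the joint cells with fewer than $5\beta N$ rows. Then

$$|\mathcal B|\le5\beta NMq^2=\delta\mu N.$$

Let $i,j\in S_a\setminus\mathcal B$, possibly with $i=j$. Their joint cells contain disjoint sets $A,B$ of at least $2\beta N$ rows each. By (P4) and (4), $W(A,B)\ge kN$. On $\mathcal E$, both $F_{ij}$ and $F'_{ij}$ are then close to $T(A,B)$, so

$$|F'_{ij}-F_{ij}|\le C_2\sqrt\delta\qquad\text{for all }i,j\in S_a\setminus\mathcal B.\tag{5}$$

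Set $\hat F_{ij}=F'_{ij}$ whenever $i$ and $j$ lie in the same solid set. For $i\in S_a$, define the estimated neighbourhood

$$\hat N_i=\{l\in S_a:\ F'_{ii}+F'_{ll}-2F'_{il}\le(4C_2+1)\sqrt\delta\}.$$

Let $P_i$ be the intersection of $S_a$ with the $\mathcal P$-cell of $i$. This set is not random. On $\mathcal E$, for $i\notin\mathcal B$, (5) implies

$$P_i\setminus\mathcal B\subseteq\hat N_i,\qquad\|\phi_l-\phi_i\|\le C\delta^{1/4}\ \text{ for all }l\in\hat N_i\setminus\mathcal B.\tag{6}$$

#### Step 4: alignment of the solid sets

A *linkage* between disjoint sets $A,B$ is a set of triples $(l,l',s)$ with $l\in A\cap O_s$ and $l'\in B\cap O_s$. No row may occur twice, and no feature may occur more than $\lceil\eta N\rceil$ times.

For $i,j$ in different solid sets, take a largest linkage $\mathcal L_{ij}$ between $\hat N_i$ and $\hat N_j$ that uses only held-out features, breaking ties by a fixed rule. Let $\hat F_{ij}$ be the average of $y_{ls}y_{l's}$ over $\mathcal L_{ij}$, clipped to $[-1,1]$. Set all entries that are still undefined to zero.

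Suppose that $|P_i|,|P_j|\ge\mu N$. Fix a maximal linkage between $P_i$ and $P_j$ in which all features are allowed. We claim that it has at least $\mu N/2$ triples. Otherwise, at least $\mu N/2$ rows are unused on each side. By maximality, the two unused sets share only features that have reached their limit, and there are at most $1/\eta$ of those. This contradicts $h(\Omega)<\min(\mu/2,\eta)$.

This linkage does not depend on the bits. The number of its held-out triples has mean at least $\mu N/4$ and variance at most $\eta N^2/2$. By Chebyshev's inequality, that number is at least $\mu N/5$ on an event $\mathcal E_{ij}$ of probability at least $1-200\delta$.

Work on $\mathcal E\cap\mathcal E_{ij}\cap\{i,j\notin\mathcal B\}$. At most $|\mathcal B|$ triples of any linkage touch $\mathcal B$. The first part of (6) therefore gives

$$|\mathcal L_{ij}|\ge\mu N/5-\delta\mu N\ge\mu N/6.$$

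Condition on the bits and the training data. This fixes $\mathcal L_{ij}$ and the event on which we work, and it leaves the law of the held-out data unchanged. Each product $y_{ls}y_{l's}$ has mean $F_{ll'}$, since $l\ne l'$. At most a fraction $6\delta$ of the triples touch $\mathcal B$. By the second part of (6), the average has bias at most $C\delta^{1/4}$ as an estimator of $F_{ij}$.

Let feature $s$ occur $m_s$ times in $\mathcal L_{ij}$. By independence across features, the variance of the average is at most

$$\frac{C\sum_sm_s^2}{|\mathcal L_{ij}|^2}\le\frac{C\lceil\eta N\rceil}{|\mathcal L_{ij}|}\le C\delta.$$

Clipping does not increase the error. The conditional mean squared error of $\hat F_{ij}$ is thus at most $C\sqrt\delta$.

It remains to count the exceptions. At most $\delta N$ rows lie outside the solid sets, at most $Mq\mu N=\delta N$ rows have $|P_i|<\mu N$, and at most $\delta N$ rows lie in $\mathcal B$. Every entry of $\hat F-F$ is at most $2$ in absolute value. Together with (5) and the probabilities of $\mathcal E$ and $\mathcal E_{ij}$, this gives

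$$\mathbb E\,\ell(\hat F,F)\le C\sqrt\delta$$

uniformly over $F$ and $\sigma$. Hence $R(\Omega)\le C\sqrt\delta$ at the chosen index. For small $\delta$ this contradicts the choice of the sequence. ∎

### 6.3 Proof for Corollary 1

By the definition of $h$, condition (2) is equivalent to $h(\Omega)\to0$. Proposition 1 gives necessity, and Proposition 2 gives sufficiency. ∎

### 6.4 Proof for Corollary 2

By Propositions 1 and 2, it suffices to decide when $h(\Omega)\to0$ in probability.

*Sufficiency.* Let $A,B$ be disjoint sets of at least $2\varepsilon N$ rows. Each has at least $\varepsilon N$ rows with $c_i\ge c_{(\varepsilon)}$. Put $x_s=\varepsilon Nc_{(\varepsilon)}g_s$. If $p_{is}\ge c_ig_s$, feature $s$ fails to be shared with probability at most

$$1-(1-e^{-x_s})^2\le\exp\{-\min(x_s,x_s^2)/4\}.$$

Fix an integer $t$. Every term of $D_\varepsilon$ is at most one, so the features can be split into $t$ blocks whose contributions to $D_\varepsilon$ all diverge. Consider a block with contribution $D'$. The probability that some such pair $(A,B)$ shares no feature of the block is at most $3^N\exp(-\varepsilon^2ND'/4)$, which tends to zero. Hence $h\le\max(2\varepsilon,1/t)$ with probability tending to one. Both $\varepsilon$ and $t$ are arbitrary.

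*Necessity.* Suppose that $D_\varepsilon\le t$ along a subsequence. Split the $\lceil\varepsilon N\rceil$ rows with the smallest $c_i$ into two nearly equal sets $A,B$. Each of these rows lies in at most $D_\varepsilon$ shared features in expectation. With probability at least $1/2$, the shared features therefore have at most $2tN$ entries in $A\cup B$. Lemma 1 then bounds $h$ away from zero. ∎

### 6.5 Proof for Proposition 3

In this proof, $C$ is an absolute constant. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ we have $|\tilde G_{ij}-F_{ij}|\le\tau$ on all edges of $H_m$. On this event $F$ is feasible.

Write a solution as $\hat F_{ij}=\langle v_i,v_j\rangle$. Then $\|v_i\|\le1$, $\mathrm{tr}\hat F\le\mathrm{tr}F$, and $|\hat F_{ij}-F_{ij}|\le2\tau$ on the edges. The rest of the argument uses only these three facts.

Fix $\delta\in(0,1]$ and a partition for $F$ into $q\le Q\delta^{-r}$ cells of diameter at most $\delta$. Put

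$$\epsilon=\delta^2+4\tau,\qquad\kappa=\epsilon+bq/N,\qquad e_i=\hat F_{ii}-F_{ii}.$$

*Edges within cells are short.* For an edge inside a cell,

$$0\le\|v_i-v_j\|^2\le e_i+e_j+\epsilon.\tag{7}$$

The rows of a cell with $e_i<-\epsilon/2$ therefore span no edge, so there are fewer than $2b$ of them. Since $e_i\ge-1$ and $\sum_ie_i\le0$,

$$\sum_i(e_i)_+\le\sum_i(e_i)_-\le\epsilon N/2+2bq.$$

Put $a_i=\sqrt{(e_i)_++\epsilon/2}$. Then $\sum_ia_i^2\le2\kappa N$. By (7), $\|v_i-v_j\|\le a_i+a_j$ on edges inside cells.

*Each cell is concentrated.* We project onto a random line, as Louis et al. [2013] do in rounding a relaxation of vertex expansion. Let $g$ be an auxiliary standard Gaussian vector, and put

$$t_i=\langle v_i,g\rangle,\qquad\Gamma=\max_{v_i\ne v_j}\frac{|t_i-t_j|}{\|v_i-v_j\|},$$

with $\Gamma=0$ if all the $v_i$ coincide. Then $\mathbb E\Gamma^2\le C\log N$. The intervals $I_i=[t_i-\Gamma a_i,\ t_i+\Gamma a_i]$ and $I_j$ intersect whenever $\{i,j\}$ is an edge inside a cell.

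In each cell, some point $t$ lies in all but at most $2b$ of the intervals. This is trivial if the cell has fewer than $b$ rows. Otherwise, let $t$ be the $b$-th smallest right endpoint. Fewer than $b$ intervals lie strictly to its left. If $b$ intervals lay strictly to its right, their rows would have no edge to the $b$ rows with the smallest right endpoints. That contradicts the definition of $b$.

The $t_i$ span an interval of length at most $2\Gamma$. Moving $t$ to the nearest point of that interval increases no distance $|t_i-t|$. Thus, for a cell $P$ with mean $\bar t_P$,

$$\sum_{i\in P}(t_i-\bar t_P)^2\le\Gamma^2\Big(\sum_{i\in P}a_i^2+8b\Big).$$

Let $u_i$ be the distance from $v_i$ to the mean of the vectors in its cell. Taking expectations and summing over the cells gives

$$\sum_iu_i^2\le C\kappa N\log N.\tag{8}$$

*One edge determines each pair of cells.* Let $u_P^2$ be the average of $u_i^2$ over $P$. The *core* of $P$ is the set of its rows with $u_i^2\le2u_P^2$. If $|P|\ge4b$, the core has at least $2b$ rows. For any two such cells $P,P'$, equal or not, some edge $\{l,l'\}$ therefore joins their cores. For $i\in P$ and $j\in P'$, comparing the entry $(i,j)$ with the entry $(l,l')$ gives

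$$|\hat F_{ij}-F_{ij}|\le u_i+u_j+\sqrt2\,(u_P+u_{P'})+2\tau+2\delta.$$

This includes the case $i=j$. The smaller cells contain at most $4bq$ rows in total, and every entry of $\hat F-F$ is at most $2$ in absolute value. With (8) and $\tau\le C_0$, we obtain $\ell(\hat F,F)\le C\kappa\log N$. Taking $\delta=(b/N)^{1/(r+2)}$ proves the claim.

Errors of order $\tau$ in the edge constraints, and of order $\tau N$ in the objective, change only the constants. It is therefore enough to solve (3) to that accuracy, which takes polynomial time. ∎

### 6.6 Proof for Corollary 3

By the minimality of $b$, there are disjoint sets of $b-1$ rows with no edge between them. By hypothesis, they share no feature. Proposition 1 gives $b/N\le2\sqrt{R(\Omega)}+1/N$. Substituting this in Proposition 3 proves the corollary. ∎

### 6.7 Proof for Proposition 4

We use the following case of the two-family theorem of Frankl and Rödl [1987]. There is $\epsilon_0>0$ such that, for large $n$ divisible by $8$, two families $\mathcal A,\mathcal A'$ of subsets of $\{1,\dots,n\}$ satisfy $|\mathcal A||\mathcal A'|\le(4-\epsilon_0)^n$ if no member of $\mathcal A$ meets a member of $\mathcal A'$ in exactly $3n/8$ points. Kleinberg and Goemans [1998] used graphs of this kind to separate the Lovász theta function from the independence number.

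Let $N=2^n$, and index the rows by the subsets $J_1,\dots,J_N$ of $\{1,\dots,n\}$. For each pair $i\ne j$ with $|J_i\cap J_j|=3n/8$,建 create $N$ features observed on exactly these two rows. The theorem gives $(b-1)^2\le(4-\epsilon_0)^n$, which proves part 1.

Let $\Theta_{ij}=|J_i\cap J_j|/n$. This matrix is positive semidefinite, its trace is $N/2$, and its entries sum to $N^2/4$. Let $\Delta$ be the matrix $\frac38\mathbf 1\mathbf 1^T-\Theta$ with its diagonal set to zero. Then $\Delta$ vanishes on all co-observed pairs, and its entries sum to at least $N^2/8$. Its nuclear norm is at most $3N/8+N/2+5N/8=3N/2$. Any matrix $X$ as in part 2 has $\langle X,\Delta\rangle=0$, so

$$N^2/8\le\langle\mathbf 1\mathbf 1^T-X,\Delta\rangle\le\tfrac32N\,\|\mathbf 1\mathbf 1^T-X\|_{\rm op}.$$

This proves part 2.

For part 3, compare $F=\frac38\mathbf 1\mathbf 1^T$, with $\sigma_i^2=5/8$, and $F=\Theta$, with $\sigma_i^2=1-\Theta_{ii}$. Every feature has the same observed law in the two models. The average entries of the two matrices differ by $1/8$, so their mean squared difference is at least $1/64$. Every estimator therefore has risk at least $1/256$ in one of the two models. ∎
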